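\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\E}{\operatorname{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{\bf Exact Worst-Case Rates for Mesh-Based Penalized Regression with Exponent $1<\ell<2$ on Meshes Coarser than the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mesh-based solution (MBS) of Ortiz and Simon fits a regression function on a grid and penalizes the $\ell$th powers of its differences of order $s$. Its theory needs an entropy condition, which for $p$ covariates amounts to $p<2s$. We determine what the method achieves when $p>2s$ and $1<\ell<2$. We assume a uniform random design, Gaussian errors, a bounded Sobolev ball, a stable local interpolator that reproduces polynomials of degree $s-1$, and deterministic tuning. For every penalty weight and every regular mesh with at most $n/\log^2n$ cells, we find the worst-case risk up to constants. The best tuning gives $n^{-\gamma}$, with an explicit logarithmic factor at $p=4s$, where
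\[
\frac1\gamma=\frac{p}{s\ell}+\frac{\ell-1}{\ell-1+(2-\ell)\min\{p/(4s),1\}}.
\]
Only one order of mesh size attains this rate, and thresholding on a mesh is polynomially faster. For $p\ge4s$, no finer mesh improves the exponent. The main step is a sharp two-sided variance bound for a singular nonlinear difference equation driven by Gaussian noise.
\end{abstract}

\section{Introduction}

Suppose we observe covariates $x_i\in[0,1]^p$ and responses
\[
y_i=f^*(x_i)+w_i,\qquad i=1,\ldots,n,
\]
where the $x_i$ are uniform, the $w_i$ are standard normal, and all are independent. Penalized regression estimates $f^*$ by minimizing
\begin{equation}\label{eq:pen}
\frac1n\sum_{i=1}^n\left(y_i-f(x_i)\right)^2+\lambda P(f),\qquad P(f)=\sum_{|r|=s}\int_{[0,1]^p}|\partial^rf|^\ell .
\end{equation}
\citet{OS} make such problems finite dimensional. Their mesh-based solution (MBS) takes the values on a grid as its parameters, interpolates them to the observations, and replaces $P$ by a sum of powers of finite differences. Under an entropy bound with exponent $\alpha<2$ and uniform bounds on the discretization error, they obtain the rate $n^{-2/(2+\alpha)}$ on every sufficiently fine mesh. For the penalty in \eqref{eq:pen} the entropy exponent is $\alpha=p/s$. A first order penalty with three covariates is therefore already outside their theory.

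We ask how far that guarantee can be extended. When $p>s\ell$, a spike of width $\delta$ has penalty of order $\delta^{p-s\ell}$, so \eqref{eq:pen} can interpolate the data at arbitrarily small cost. The mesh rules out narrow spikes. It thus becomes a second regularizer, and one might hope that tuning it together with $\lambda$ recovers the optimal rate.

For $1<\ell\le2$ and $p>2s$, we find the worst-case risk of MBS over a bounded Sobolev ball as a function of both tuning parameters, on all meshes with at most $n/\log^2n$ cells. The upper and lower bounds agree up to constants. For $\ell<2$ the best rate is polynomially faster than that of unpenalized least squares on these meshes, and polynomially slower than that of thresholding. Its exponent changes form at $p=4s$. For $p\le2s$, by contrast, MBS attains the classical rate $n^{-2s/(2s+p)}$ of \citet{Stone}, up to logarithms when $p=2s$. In this setting the threshold $\alpha=2$ of Ortiz and Simon is therefore a real limit of the method.

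Section 2 describes the estimator and our assumptions. Section 3 compares the problem with related ones. Section 4 states the results, and Section 5 lists what they leave open. All proofs are in the supplement.

\section{The MBS Problem}

Fix integers $p,s\ge1$ and an exponent $1<\ell\le2$, and put $q=\ell/(\ell-1)$. The order $s$ corresponds to $r+1$ in the univariate notation of \citet{OS}. Let $\cP$ denote the polynomials of total degree less than $s$. We use the regular mesh $D$ with $m\ge s$ intervals on each axis. Its nodes are $v/m$ for $v\in V=\{0,\ldots,m\}^p$. The number of cells and the mean number of observations per cell are
\[
N=m^p,\qquad \nu=n/N .
\]
We call the mesh \emph{economical} if $N\le n/\log^2n$. Having fewer parameters than observations is one of the main reasons for using MBS.

\subsection{The Discrete Penalty:}

For a multi-index $r$, let $\Delta^r$ be the unnormalized forward difference. An \emph{index} $e=(v_e,r)$, with $|r|=s$, has \emph{stencil} $\{v:v_e\le v\le v_e+r\}$, which we require to lie in $V$. For $g\in\R^V$ put $(\cD g)_e=(\Delta^rg)_{v_e}$. The Riemann approximation to $P$ is
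\[
P_D(g)=m^{s\ell-p}\|\cD g\|_\ell^\ell .
\]
Vector norms are unnormalized, and $\|\cdot\|$ is the Euclidean norm.

\subsection{The Interpolator:}

We allow any linear interpolator $\Omega_x(g)=\sum_vo_v(x)g_v$ with the following properties, for a constant $K_0$ that does not depend on $m$.
\begin{itemize}
\item[(I1)] \emph{Locality:} $|o_v(x)|\le K_0$, and $o_v(x)=0$ when $|mx-v|>K_0$.
\item[(I2)] \emph{Reproduction:} $\sum_vo_v(x)\pi(v/m)=\pi(x)$ for all $\pi\in\cP$.
\item[(I3)] \emph{Stability:} $\int\Omega_x(g)^2\,dx\ge\|g\|^2/(K_0N)$ for all $g$.
\end{itemize}
One example is tensor-product Lagrange interpolation through the $s$ nearest mesh points on each axis. Another is the moving local polynomial of degree $s-1$, provided that its neighborhoods come from a finite list of unisolvent shapes and each node belongs to a neighborhood that is used throughout a ball of radius $c/m$. In both cases (I3) follows from the equivalence of norms on polynomials.

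\subsection{Writing the Objective and the Risk:}

Let $O_{iv}=o_v(x_i)$ be the interpolation matrix. MBS minimizes $n^{-1}\|y-Og\|^2+\lambda P_D(g)$. Equivalently,
\begin{equation}\label{eq:mbs}
\tilde f_D\in\operatorname*{argmin}_{g\in\R^V}\ \frac12\|y-Og\|^2+\frac\Lambda\ell\|\cD g\|_\ell^\ell,
\qquad \Lambda=\frac\ell2\,\nu\lambda m^{s\ell}.
\end{equation}
The objective is strictly convex and coercive in $Og$, and also in $\cD g$ when $\lambda>0$. A minimizer therefore exists, and these vectors do not depend on which one is taken. We write $f^*$ also for the vector $(f^*(x_i))_{i\le n}$. As in \citet{OS}, the loss is the squared empirical norm. For deterministic $m$ and $\lambda\ge0$, define
\begin{gather*}
R_n(m,\lambda)=\sup_{f^*\in\cF}\frac1n\E\|O\tilde f_D-f^*\|^2,\\
\cF=\{f\in W^{s,\ell}([0,1]^p):\ P(f)\le1,\ \|f\|_\infty\le1\}.
\end{gather*}
The expectation is over the design and the errors. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $p,s,\ell,K_0$. All results assume that $n$ exceeds such a constant.

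\section{Comparisons to Earlier Work}

The endpoints $\ell=1$ and $\ell=2$ have been studied in detail. For data on a lattice and $\ell=1$, total variation denoising and Kronecker trend filtering are minimax up to logarithms in every dimension \citep{HR,SWT,SWHT}. For $\ell=2$ the estimator is linear and can be analyzed through eigenvalues. \citet{GBT} show that Laplacian smoothing on a neighborhood graph is optimal over first order Sobolev balls for $p\le3$, and nearly so for $p=4$. For general exponents, \citet{WFT} bound the distance between discrete and continuum regularized problems, which is a different question from the statistical risk.

Least squares can be suboptimal when the entropy exponent exceeds two \citep{BM,KRG}. The closest statistical results that we know are those of \citet{PN} and \citet{AJPU}, who show that least squares over a norm ball with exponent in $(1,2)$ can be suboptimal in the Gaussian sequence model. Given its Lagrange multiplier, that estimator acts on each coordinate separately. The penalty in \eqref{eq:mbs} does not separate. Noise at the scale of the mesh determines how stiff the penalty is at all coarser scales, and this interaction produces the exponent for $2s<p<4s$.

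With $f^*=0$ and $s=1$, problem \eqref{eq:mbs} resembles the ground state of a random surface in a random field. \citet{DHP} obtain sharp fluctuation bounds for such surfaces, with transitions in dimensions two and four, when the second derivative of the potential is bounded above and below. Our potential $|t|^\ell$ satisfies neither bound, and we allow any order $s$.

Several of our tools are borrowed. Combining a variance inequality with a local energy estimate is a strategy from quantitative homogenization \citep{GO}. Lemma~\ref{lem:small} is in the spirit of the estimate of \citet{Wegner}. The multiscale basis is a discrete form of that of \citet{Alpert}, and the comparison estimator in Proposition~\ref{prop:thr} is the wavelet thresholding of \citet{DJ}.

\section{Theory}

Let $g_0$ solve \eqref{eq:mbs} with $y$ replaced by the noise $w$. Write
\[
\phi(t)=|t|^{\ell-1}\operatorname{sgn}t,\qquad B(a,t)=\frac{|a+t|^\ell-|a|^\ell}{\ell}-\phi(a)t .
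\]
Although MBS is nonlinear, its fit to the noise can be split off.

\begin{lemma}\emph{(Splitting)}\label{lem:split}
The vector $h=\tilde f_D-g_0$ minimizes
\begin{equation}\label{eq:split}
\frac12\|f^*-Oh\|^2+\Lambda\sum_eB\big((\cD g_0)_e,(\cD h)_e\big).
\end{equation}
Moreover, $0\le B(a,t)\le2|t|^\ell$ and $|t|^\ell\lesssim B(a,t)+|a|^\ell$.
\end{lemma}
\begin{proof}Given in Section~\ref{pf:split}.\end{proof}

The size of $g_0$ is governed by a single shrinkage factor $\rho$ and a function $\Phi$ of it:
\begin{equation}\label{eq:rho}
\rho=\min\left\{1,\left(\frac{(\nu\vee1)^{\ell/2}}{\Lambda}\right)^{1/(\ell-1)}\right\},\qquad
\Phi(\rho)=\begin{cases}\rho^{p/(2s)},&2s<p<4s,\\ \rho^2\{1+\log(1/\rho)\},&p=4s,\\ \rho^2,&p>4s.\end{cases}
\end{equation}
We set $\rho=1$ when $\lambda=0$.

\begin{theorem}\emph{(Fit to Pure Noise)}\label{thm:noise}
Let $p>2s$, $1<\ell\le2$ and $\lambda\ge0$. On every mesh, $\E\|Og_0\|^2\gtrsim(N\wedge n)\rho^2$. On every economical mesh,
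\[
\E\|Og_0\|^2\asymp1+N\Phi(\rho).
\]
\end{theorem}
\begin{proof}Given in Sections~\ref{pf:spike}--\ref{pf:upper}.\end{proof}

The right side is the order of the variance of a linear smoother with the quadratic penalty $\rho^{-1}\|\cD g\|^2$. The two bounds face opposite difficulties. Where the fitted differences are nearly zero, the curvature of $|t|^\ell$ is very large and could suppress the variance. We show that such places form only small clusters. Where the differences are large, the curvature is small and could inflate the variance. We control this effect by a power less than one of the variance itself.

\begin{theorem}\emph{(Risk for Each Tuning)}\label{thm:risk}
Let $p>2s$, $1<\ell\le2$ and $\lambda\ge0$. On every economical mesh,
\begin{equation}\label{eq:risk}
R_n(m,\lambda)\asymp m^{-s\ell}+(\lambda\wedge1)+\frac Nn\Phi(\rho).
\end{equation}
On every mesh,
\begin{equation}\label{eq:riskall}
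R_n(m,\lambda)\gtrsim m^{-s\ell}+(\lambda\wedge1)+\frac{N\wedge n}n\rho^2 .
\end{equation}
\end{theorem}
\begin{proof}Given in Section~\ref{pf:risk}.\end{proof}

\subsection{Convergence Rates under the Best Tuning:}

Define $\gamma$ and $\varepsilon_n$ by
\begin{equation}\label{eq:gamma}
\frac1\gamma=\frac{p}{s\ell}+\frac{\ell-1}{\ell-1+(2-\ell)\min\{p/(4s),1\}},\qquad
\varepsilon_n=\begin{cases}n^{-\gamma},&p\ne4s,\\ n^{-\gamma}(\log n)^{(\ell-1)\gamma},&p=4s.\end{cases}
\end{equation}

\begin{theorem}\emph{(Exact Rate)}\label{thm:rate}
Let $p>2s$ and $1<\ell<2$.
\begin{itemize}
\item[(a)] The infimum of $R_n(m,\lambda)$ over economical meshes and $\lambda\ge0$ is of order $\varepsilon_n$. This order is attained with $\lambda=\varepsilon_n$ and $m\asymp\varepsilon_n^{-1/(s\ell)}$.
\item[(b)] Any sequence of tunings on economical meshes with risk $O(\varepsilon_n)$ has $m\varepsilon_n^{1/(s\ell)}$ bounded away from zero and infinity.
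\item[(c)] If $p\ge2s\ell$, then $R_n(m,\lambda)\gtrsim n^{-\gamma'}$ for every mesh and every $\lambda$, where $1/\gamma'=p/(s\ell)+\ell-1$. For $p\ge4s$ we have $\gamma'=\gamma$.
\end{itemize}
\end{theorem}
\begin{proof}Given in Section~\ref{pf:rate}.\end{proof}

By (b), the mesh can be too fine as well as too coarse. By (c), the restriction to economical meshes in (a) can be dropped for $p>4s$, and for $p=4s$ up to a logarithm. Two simpler results place the rate in context.

\begin{proposition}\emph{(Few Covariates)}\label{prop:low}
Let $p\le2s$ and $1<\ell\le2$. Take $\lambda=n^{-2s/(2s+p)}$ and $m=\lceil\lambda^{-1/(s\ell)}\rceil$. This mesh is economical. We have $R_n(m,\lambda)\lesssim\lambda$ if $p<2s$, and $R_n(m,\lambda)\lesssim\lambda(\log n)^{q/2}$ if $p=2s$.
\end{proposition}

\begin{proposition}\emph{(Thresholding on a Mesh)}\label{prop:thr}
Let $p>2s$ and $1<\ell\le2$. There is an estimator $O\check g$ on an economical mesh, obtained by thresholding the unpenalized fit, such that
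\[
\sup_{f^*\in\cF}\frac1n\E\|O\check g-f^*\|^2\lesssim n^{-\gamma_*}\log^2n,\qquad\gamma_*=\min\left\{\frac{2s}{2s+p},\frac{s\ell}p\right\}.
\]
\end{proposition}
\begin{proof}Both propositions are proved in Section~\ref{pf:props}.\end{proof}

To compare the exponents, let $1<\ell<2$ and $t=p/(2s)>1$. Both $1/\gamma$ and $1/\gamma'$ exceed $p/(s\ell)$. Replacing the minimum in \eqref{eq:gamma} by $t/2$ can only decrease $1/\gamma$, so
\[
\frac1\gamma-(1+t)\ge(2-\ell)\,t\left\{\frac1\ell-\frac1{\ell+(2-\ell)(t-1)}\right\}>0,
\qquad
\frac1{\gamma'}-(1+t)=(2-\ell)\left(\frac t\ell-1\right).
\]
Hence $\gamma<\gamma_*$, and $\gamma'<\gamma_*$ when $p>2s\ell$. MBS thus misses the minimax rate by a power of $n$ on every economical mesh when $p>2s$, and on every regular mesh when $p>2s\ell$. The penalty does help: with $\lambda=0$, formula \eqref{eq:risk} gives the exponent $\gamma_0=s\ell/(s\ell+p)<\gamma$. Table~\ref{tab} gives examples.

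\begin{table}[ht]
\centering
\begin{tabular}{ccc|ccc}
$s$&$p$&$\ell$&no penalty, $\gamma_0$&best MBS, $\gamma$&thresholding, $\gamma_*$\\\hline
1&3&$3/2$&$1/3$&$7/18$&$2/5$\\
1&3&$6/5$&$2/7$&$4/11$&$2/5$\\
1&6&$3/2$&$1/5$&$2/9$&$1/4$
\end{tabular}
\caption{Risk exponents on economical meshes. Larger is better.}\label{tab}
\end{table}

\section{Conclusion}

For $1<\ell<2$ and $p>2s$, we have found the worst-case risk of MBS on economical meshes up to constants, together with the best mesh size and the best rate. Three questions remain open. First, when $2s<p<4s$, we have only the lower bound \eqref{eq:riskall} for meshes with more than $n/\log^2n$ cells, because the cluster argument needs observations near every node. Second, our tuning parameters may depend on $n$ and on the class, but not on the data or on the particular $f^*$. Third, our constants are not uniform as $\ell\to1$, so the transition to total variation penalties is not described here.

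\bigskip
\begin{center}{\large\bf SUPPLEMENTAL MATERIALS}\end{center}

\section{Notation and Proofs}

\subsection{Multiscale Polynomial Basis}\label{sec:basis}

A \emph{box of size $L$} is a product of integer intervals in $V$, each containing at least $s+1$ points and $\asymp L$ points. A subscript $Q$ on a norm restricts it to the nodes, or the stencils, contained in $Q$. We write $e\subset Q$ if the stencil of $e$ lies in $Q$.

After $Q$ is rescaled to the unit cube, the averaged $t$-norm over its nodes is equivalent to any fixed norm on $\cP$, uniformly in $Q$. Indeed, it is a norm for each $Q$, and it converges to the $L_t$ norm as $L\to\infty$.

\begin{lemma}\emph{(Poincar\'e Inequalities)}\label{lem:poin}
Let $Q$ be a box of size $L$, let $t\in\{1,\ell\}$, and let $h\in\R^V$. There is $\pi\in\cP$ with $\|h-\pi\|_{t,Q}\lesssim L^s\|\cD h\|_{t,Q}$. For $|r|<s$,
\begin{equation}\label{eq:inter}
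L^{|r|-s}\|\Delta^rh\|_{t,Q}\lesssim L^{-s}\|h\|_{t,Q}+\|\cD h\|_{t,Q}.
\end{equation}
\end{lemma}
\begin{proof}
Choose $\pi$ so that every $\Delta^r(h-\pi)$, $|r|<s$, has mean zero over the stencils in $Q$. This is a triangular system for the coefficients of $\pi$. On a product of intervals of length $O(L)$, a vector with mean zero has $t$-norm at most $CL$ times that of its first differences, as one sees by telescoping in one coordinate at a time. Repeated use gives $\|\Delta^r(h-\pi)\|_{t,Q}\lesssim L^{s-|r|}\|\cD h\|_{t,Q}$. Norm equivalence gives $\|\Delta^r\pi\|_{t,Q}\lesssim L^{-|r|}\|\pi\|_{t,Q}$. Since $\|\pi\|_{t,Q}\le\|h\|_{t,Q}+\|h-\pi\|_{t,Q}$, we obtain \eqref{eq:inter}.
\end{proof}

Start from a box $Q_*$, which is $V$ unless stated otherwise. Halve all sides as evenly as possible, and repeat for as long as all sides keep at least $s+1$ points. This gives nested partitions $\cQ_0,\ldots,\cQ_{j_*}=\{Q_*\}$, where the boxes of $\cQ_j$ have size $2^j$. Let $\Pi_j$ be the orthogonal projection onto vectors that agree with an element of $\cP$ on each box of $\cQ_j$, and put $\Pi_{-1}=I$.

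The range of $\Pi_{j-1}-\Pi_j$ has an orthonormal basis with $O(1)$ vectors $\psi$ supported on each $Q\in\cQ_j$. We say that these vectors have \emph{level} $j$. Norm equivalence gives $\|\psi\|_\infty\lesssim2^{-jp/2}$ and $(\Pi_j)_{vv}\lesssim2^{-jp}$. Each $\psi$ is orthogonal to $\cP$, so Lemma~\ref{lem:poin} gives $|\ip\psi h|\lesssim2^{j(s-p/2)}\|\cD h\|_{1,Q}$ for all $h$. By duality,
\begin{equation}\label{eq:flux}
\psi=\cD^\top z_\psi,\qquad z_\psi\text{ supported on }\{e\subset Q\},\qquad\|z_\psi\|_\infty\lesssim2^{j(s-p/2)}.
\end{equation}
Every vector $b$ can therefore be written as
\begin{equation}\label{eq:dec}
b=\Pi_jb+\cD^\top Z_jb,\qquad Z_jb=\sum_{\psi\text{ of level}\le j}\ip b\psi z_\psi .
\end{equation}
If $\xi$ is a random vector with covariance at most $CI$, then
\begin{equation}\label{eq:var}
\var(\Pi_j\xi)_v\lesssim2^{-jp},\qquad\var(Z_j\xi)_e\lesssim\sum_{i\le j}2^{i(2s-p)}.
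\end{equation}
Finally, $h-\Pi_{j_*}h=\sum_\psi\ip{\cD h}{z_\psi}\psi$ on $Q_*$. A box of level $j$ contains both $v$ and the stencil of $e$ only if $2^j\gtrsim1+|v-v_e|$. For $p>s$, summing over levels gives
\begin{equation}\label{eq:point}
|h_v-(\Pi_{j_*}h)_v|\lesssim\sum_{e\subset Q_*}(1+|v-v_e|)^{s-p}|(\cD h)_e|,\qquad v\in Q_*.
\end{equation}

\subsection{Interpolation on the Mesh}

\begin{lemma}\emph{(Approximation)}\label{lem:approx}
For each $f^*\in\cF$ there is a deterministic $g^*\in\R^V$ with $\E\|f^*-Og^*\|^2\lesssim nm^{-s\ell}$ and $\|\cD g^*\|_\ell^\ell\lesssim m^{p-s\ell}$.
\end{lemma}
\begin{proof}
For each $v$, take a cell with corner $v/m$, project $f^*$ onto $\cP$ in $L_2$ of that cell, and let $g_v^*$ be the value of the projection at $v/m$. This rule is linear and exact on $\cP$, and $|g^*_v|$ is at most a constant times the mean of $|f^*|$ on the cell.

For a cell $T$, let $T'$ be its $C/m$-neighborhood in $[0,1]^p$ in the maximum norm. The lemma of \citet{BH} provides $\pi\in\cP$ with
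\[
\int_{T'}|f^*-\pi|^\ell\lesssim m^{-s\ell}\sum_{|r|=s}\int_{T'}|\partial^rf^*|^\ell .
\]
Apply the rule to $f^*-\pi$. By (I1) and (I2), the left side bounds, up to a constant, both $\int_T|f^*-\Omega(g^*)|^\ell$ and $m^{-p}|(\cD g^*)_e|^\ell$ for $v_e/m\in T$. Sum over $T$. Since $f^*-\Omega(g^*)$ is bounded and $\ell\le2$, the integral of its square is also $O(m^{-s\ell})$.
\end{proof}

Put $\Sigma=O^\top O/\nu$. By (I1), $\Sigma_{vv'}=0$ unless $|v-v'|\le2K_0$.

\begin{lemma}\emph{(Good Designs)}\label{lem:gram}
There are constants $c,C>0$ such that, on every economical mesh, the event $\cG=\{cI\preceq\Sigma\preceq CI\}$ has probability at least $1-1/n$.
\end{lemma}
\begin{proof}
By (I1) and (I3), $K_0^{-1}I\preceq\E\Sigma\preceq CI$. Each entry of $O^\top O$ is a sum of $n$ independent bounded terms, each nonzero with probability $O(1/N)$. By Bernstein's inequality, an entry of $\Sigma$ differs from its mean by more than a given small constant with probability at most $2\exp(-c\nu)$. There are $O(1)$ possibly nonzero entries per row, and $\nu\ge\log^2n$. A union bound finishes the proof.
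\end{proof}

\subsection{Proofs of the Main Results}

\subsubsection{Splitting Lemma}\label{pf:split}

With $\phi$ applied to each coordinate, the optimality condition for $g_0$ is
\begin{equation}\label{eq:kkt}
O^\top(w-Og_0)=\Lambda\cD^\top\phi(\cD g_0).
\end{equation}
Substitute $g=g_0+h$ and $y=f^*+w$ in \eqref{eq:mbs}. Apart from terms free of $h$, the squared error equals $\frac12\|f^*-Oh\|^2-\ip{w-Og_0}{Oh}$. By \eqref{eq:kkt}, the inner product is $\Lambda\ip{\phi(\cD g_0)}{\cD h}$, which gives \eqref{eq:split}.

Next, $B(a,t)=\int_0^t\{\phi(a+u)-\phi(a)\}\,du$, where $\phi$ is increasing and $|\phi(a+u)-\phi(a)|\le2|u|^{\ell-1}$. Hence $0\le B\le2|t|^\ell$. The last claim follows from $|a+t|^\ell\ge2^{1-\ell}|t|^\ell-|a|^\ell$ and Young's inequality applied to $\phi(a)t$.\qed

\subsubsection{Pure Noise on an Arbitrary Mesh}\label{pf:spike}

Let $\Pi_O$ project onto the range of $O$, which has dimension $O(N\wedge n)$. Equation \eqref{eq:kkt} gives $\|Og_0\|^2\le\ip w{Og_0}$, so
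\begin{equation}\label{eq:triv}
\|Og_0\|\le\|\Pi_Ow\|.
\end{equation}
Since $g_0$ is a minimizer, every $g$ satisfies
\[
\ip w{Og_0}\ge\ip w{Og}-\frac12\|Og\|^2-\frac\Lambda\ell\|\cD g\|_\ell^\ell .
\]
Put $\bar\nu=\nu\vee1$ and $\bar N=n/\bar\nu=N\wedge n$. We take $g=tO^\top w/\bar\nu$ with $t>0$ and bound the expectations of the three terms.

Each row of $O$ sums to one and has $O(1)$ nonzero entries, so $\E\ip w{Og}\gtrsim t\bar N$. The entries of $OO^\top$ are bounded and vanish unless $|x_i-x_{i'}|\lesssim1/m$. Thus $\E\|OO^\top\|_F^2\lesssim n\bar\nu$ and $\E\|Og\|^2\lesssim t^2\bar N$. Let $n_v$ count the observations with $o_v(x_i)\ne0$. It is an integer with mean $O(\nu)$, so
\[
\E|(O^\top w)_v|^\ell\lesssim\E n_v^{\ell/2}\lesssim\nu\wedge\nu^{\ell/2},
\qquad\E\|\cD g\|_\ell^\ell\lesssim t^\ell\bar N\bar\nu^{-\ell/2}.
\]
Therefore $\E\ip w{Og_0}\ge\bar N(ct-Ct^2-C\Lambda\bar\nu^{-\ell/2}t^\ell)$. Taking $t$ to be a small multiple of $\rho$ gives $\E\ip w{Og_0}\gtrsim\bar N\rho$. Since $\E\|\Pi_Ow\|^2\lesssim\bar N$, the Cauchy--Schwarz inequality yields $\E\|Og_0\|^2\gtrsim\bar N\rho^2$.

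This is the first claim of Theorem~\ref{thm:noise}. Together with \eqref{eq:triv}, it also proves the second claim when $\rho=1$.

\subsubsection{The Rescaled Equation}

From here through Section~\ref{pf:upper}, the mesh is economical and $\rho<1$. By \eqref{eq:triv} and Lemma~\ref{lem:gram}, designs outside $\cG$ contribute at most $1$ to $\E\|Og_0\|^2$. We fix a design in $\cG$ and take expectations over $w$ only.

Put $\theta=\sqrt\nu\,g_0/\rho$ and $\xi=O^\top w/\sqrt\nu\sim N(0,\Sigma)$. Equation \eqref{eq:kkt} becomes
\begin{equation}\label{eq:pde}
\rho\Sigma\theta+\cD^\top\phi(\cD\theta)=\xi,\qquad\text{and}\qquad\|Og_0\|^2\asymp\rho^2\|\theta\|^2 .
\end{equation}
The left side of the equation is the gradient of an even, strongly convex function. Hence $\theta$ is an odd Lipschitz function of $\xi\in\R^V$.

\begin{lemma}\emph{(Small Differences)}\label{lem:small}
Let $T$ be a set of indices with pairwise disjoint stencils, and let $0<\epsilon\le1$. Then
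\[
\Pr\big\{|(\cD\theta)_e|\le\epsilon\text{ for all }e\in T\big\}\le(C\epsilon^{\ell-1})^{|T|}.
\]
\end{lemma}
\begin{proof}
Let $\cD_T$ consist of the rows of $\cD$ in $T$. Write $\xi=\xi^\perp+\cD_T^\top z$ with $\cD_T\xi^\perp=0$. Given $\xi^\perp$, the vector $z\in\R^T$ is Gaussian with precision matrix $\cD_T\Sigma^{-1}\cD_T^\top\preceq CI$. Its density is therefore at most $C^{|T|}$.

Fix $\xi^\perp$ and suppose that both $z$ and $z'$ produce the event. Denote the corresponding inputs and solutions by $\xi,\xi'$ and $\theta,\theta'$. Put $u=\phi(\cD\theta)$, $u'=\phi(\cD\theta')$ and $a=\|z-z'\|_1/|T|$. Since $q\ge2$, the inverse $\phi^{-1}(t)=|t|^{q-1}\operatorname{sgn}t$ satisfies $(\phi^{-1}(t)-\phi^{-1}(t'))(t-t')\gtrsim|t-t'|^q$. Subtracting the two equations and pairing with $\theta-\theta'$ gives
\[
\rho\|\theta-\theta'\|^2+\|u-u'\|_q^q\lesssim\ip{z-z'}{\cD_T(\theta-\theta')}\le2\epsilon a|T|.
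\]
Because the stencils are disjoint, $|z_e-z_e'|=|\xi_{v_e}-\xi'_{v_e}|$. By \eqref{eq:pde}, H\"older's inequality and $\rho\le1$,
\[
a\lesssim|T|^{-1/2}\rho\|\theta-\theta'\|+|T|^{-1/q}\|u-u'\|_q\lesssim(\epsilon a)^{1/2}+(\epsilon a)^{1/q}.
\]
Thus $a\lesssim\epsilon+\epsilon^{1/(q-1)}\lesssim\epsilon^{\ell-1}$. All $z$ that produce the event lie in one $\|\cdot\|_1$-ball of radius $C\epsilon^{\ell-1}|T|$. Its volume is $(2C\epsilon^{\ell-1}|T|)^{|T|}/|T|!\le(C'\epsilon^{\ell-1})^{|T|}$.
\end{proof}

In particular, almost surely no coordinate of $\cD\theta$ vanishes. By the implicit function theorem, the Jacobian of $\xi\mapsto\theta$ is then
\[
J=\big(\rho\Sigma+\cD^\top\operatorname{diag}(1/\mu_e)\cD\big)^{-1},\qquad\mu_e=\frac{|(\cD\theta)_e|^{2-\ell}}{\ell-1}.
\]
For every $b$,
\begin{equation}\label{eq:J}
\ip b{Jb}=\sup_h\Big\{2\ip bh-\rho\ip h{\Sigma h}-\sum_e(\cD h)_e^2/\mu_e\Big\}.
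\end{equation}
A Lipschitz function $F$ of a standard Gaussian vector satisfies $\|\E\nabla F\|^2\le\var F\le\E\|\nabla F\|^2$. The upper bound is the Gaussian Poincar\'e inequality. The lower bound follows from integration by parts and Bessel's inequality; see also \citet{Cac}. Since $\E\theta=0$ and $cI\preceq\Sigma\preceq CI$, we obtain
\begin{equation}\label{eq:sand}
\|\E J\|_F^2\lesssim\E\|\theta\|^2\lesssim\E\|J\|_F^2 .
\end{equation}

\subsubsection{Lower Bound for the Variance}\label{pf:lower}

Call $e$ \emph{stiff} if $|(\cD\theta)_e|\le\epsilon$. Join two indices when their stencils meet. This graph has bounded degree. A \emph{cluster} is a connected component of the stiff indices. Let $\cK(e)$ be the cluster containing $e$, or the empty set if $e$ is not stiff.

At most $C^k$ connected sets of $k$ indices contain a given $e$. Each has a subset of at least $ck$ indices with disjoint stencils. For small $\epsilon$, Lemma~\ref{lem:small} therefore gives
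\[
\E|\cK(e)|^{2s}\le\sum_{k\ge1}k^{2s}C^k(C\epsilon^{\ell-1})^{ck}=:\eta(\epsilon),
\]
and $\eta(\epsilon)\to0$ as $\epsilon\to0$.

We use the orthonormal cosine basis of $\R^V$,
\[
b_k(v)\propto\prod_{i=1}^p\cos\frac{\pi k_i(v_i+1/2)}{m+1},\qquad k\in V.
\]
As a function on $\R^p$, $b_k$ has derivatives of order $s$ bounded by $CN^{-1/2}|k/m|^s$. Different clusters cover disjoint sets of nodes. On the nodes covered by a cluster $\cK$, replace $b_k$ by its Taylor polynomial of degree $s-1$ at one of those nodes. Do this for every cluster, and call the result $\tilde b_k$. A cluster covers $O(|\cK|)$ nodes and has diameter $O(|\cK|)$, so
\[
\E\|b_k-\tilde b_k\|^2\lesssim\frac{|k/m|^{2s}}N\,\E\sum_\cK|\cK|^{2s+1}\lesssim\eta(\epsilon)|k/m|^{2s}.
\]
Fix the constant $\epsilon$ so that this expectation is at most $1/4$ for all $k\in V$. Then
\[
\E\ip{b_k}{\tilde b_k}\ge\tfrac12,\qquad\E\|\tilde b_k\|^2\lesssim1,\qquad\E\|\cD\tilde b_k\|^2\lesssim|k/m|^{2s}.
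\]
We have $(\cD\tilde b_k)_e=0$ at every stiff index, and $1/\mu_e\le\epsilon^{\ell-2}$ at every other index. Taking $h=t\tilde b_k$ in \eqref{eq:J}, with $t>0$ deterministic, gives
\[
\E\ip{b_k}{Jb_k}\ge t-Ct^2(\rho+|k/m|^{2s}).
\]
Optimizing in $t$ shows that the left side is at least $c(\rho+|k/m|^{2s})^{-1}$. By \eqref{eq:sand},
\[
\rho^2\E\|\theta\|^2\gtrsim\sum_{k\in V}\frac{\rho^2}{(\rho+|k/m|^{2s})^2}
\ge\max\left\{1,\ N\int_{[0,1]^p}\frac{\rho^2\,dx}{(\rho+|x|^{2s})^2}\right\}\gtrsim1+N\Phi(\rho).
\]
The middle step uses the term $k=0$ and the fact that the integrand decreases in each coordinate.

\subsubsection{Upper Bound for the Variance}\label{pf:upper}

Put $M=\E\|\theta\|^2/N$, which is finite. For $Q\in\cQ_j$, let $\bar\mu_Q=2^{-jp}\sum_{e\subset Q}\mu_e$.

\begin{lemma}\emph{(Local Energy)}\label{lem:local}
For every level $j$,
\[
\sum_{Q\in\cQ_j}\E\bar\mu_Q^2\lesssim N2^{-jp}\big\{1+(2^{-2sj}M)^{2-\ell}\big\}.
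\]
\end{lemma}
\begin{proof}
Write $L=2^j$. Fix $Q\in\cQ_j$ and a node $v_Q\in Q$. For a constant $H\ge1$ to be chosen, define the weights
\[
\omega_v=\left(1+\frac{|v-v_Q|^2}{H^2L^2}\right)^{-p},\qquad\omega_e=\omega_{v_e}.
\]
With constants free of $H$, the weight changes by a bounded factor over distances $O(L)$, and $|\Delta^r\omega|\lesssim(HL)^{-|r|}\omega$ for $|r|\le s$. Write $\|b\|_{t,\omega}^t=\sum\omega|b|^t$, and put
\[
X=\|\cD\theta\|_{\ell,\omega},\qquad Y=L^{-s}\|\theta\|_{\ell,\omega},\qquad W=\|L^s\Pi_j\xi\|_{q,\omega}+\|Z_j\xi\|_{q,\omega}.
\]
We pair \eqref{eq:pde} with the vector $\omega\theta$.

For the first term, let $\zeta=\sqrt\omega\,\theta$. Whenever $\Sigma_{vv'}\ne0$ we have $(\omega_v/\omega_{v'})^{1/2}=1+O(1/H)$. Hence, for large $H$,
\[
\ip{\Sigma\theta}{\omega\theta}\ge\ip{\Sigma\zeta}\zeta-CH^{-1}\|\zeta\|^2\ge0 .
\]
For the second term, write $(\cD(\omega\theta))_e=\omega_e\{(\cD\theta)_e+\chi_e\}$. By the discrete product rule, $|\chi_e|$ is at most a sum of $O(1)$ terms $C(HL)^{|r|-s}|\Delta^r\theta|$, where $|r|<s$ and the differences are taken inside the stencil of $e$. Enlarge each box of $\cQ_j$ by $s$ nodes in every direction, within $V$. The enlarged boxes have bounded overlap, and every stencil lies in one of them. Applying \eqref{eq:inter} on each gives
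\[
\|\chi\|_{\ell,\omega}\le CH^{-1}(X+Y).
\]
For the right side, decompose $\xi$ by \eqref{eq:dec}. H\"older's inequality now yields
\[
X^\ell\le CH^{-1}X^{\ell-1}(X+Y)+CW(X+Y).
\]
Fix $H$ large and apply Young's inequality to obtain $X^\ell\lesssim Y^\ell+W^q$.

We have $\omega\gtrsim1$ on $Q$ and $\sum_v\omega_v\lesssim L^p$. Since $2-\ell\le\ell\le2$, Jensen's inequality gives
\[
\bar\mu_Q^2\lesssim(L^{-p}X^\ell)^{2(2-\ell)/\ell}
\lesssim\Big(L^{-2s-p}\sum_v\omega_v\theta_v^2\Big)^{2-\ell}+(L^{-p}W^q)^{2(2-\ell)/\ell}.
\]
By \eqref{eq:var} and $p>2s$, the coordinates of $L^s\Pi_j\xi$ and $Z_j\xi$ are centered Gaussians with bounded variances. Thus $L^{-p}W^q$ has a bounded second moment. As $2(2-\ell)/\ell\le2$, the last term has bounded expectation.

There are $\asymp NL^{-p}$ boxes in $\cQ_j$, and at each node their weights sum to $O(1)$. The quantity $L^{-2s-p}\sum_v\omega_v\theta_v^2$, averaged over boxes and over $w$, is therefore $O(L^{-2s}M)$. Concavity of $t\mapsto t^{2-\ell}$ completes the proof.
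\end{proof}

Choose a level $j$ with $2^j\asymp m\wedge\rho^{-1/(2s)}$. Inserting \eqref{eq:dec} into \eqref{eq:J} gives
\[
\ip b{Jb}\le C\rho^{-1}\|\Pi_jb\|^2+\sum_e\mu_e(Z_jb)_e^2 .
\]
That is, $0\preceq J\preceq C\rho^{-1}\Pi_j+\Gamma$ with $\Gamma=Z_j^\top\operatorname{diag}(\mu_e)Z_j$.

We compute $\|\Gamma\|_F$ in the multiscale basis. The entry of $\Gamma$ at $\psi,\psi'$ vanishes unless both have level at most $j$ and their boxes are nested. Suppose that $\psi$ has level $i$ and box $Q$, and that $\psi'$ has level $i'\ge i$. By \eqref{eq:flux},
\[
\ip\psi{\Gamma\psi'}^2\lesssim2^{i'(2s-p)}\,2^{i(2s+p)}\,\bar\mu_Q^2 .
\]
Since $p>2s$, the sum over all such $\psi'$ is $O(2^{4si}\bar\mu_Q^2)$. The Frobenius norm is monotone on positive semidefinite matrices, so
\[
\|J\|_F^2\lesssim\rho^{-2}N2^{-jp}+\sum_{i\le j}2^{4si}\sum_{Q\in\cQ_i}\bar\mu_Q^2 .
\]
Let $M_0=\rho^{-2}2^{-jp}+\sum_{i\le j}2^{i(4s-p)}$. By \eqref{eq:sand} and Lemma~\ref{lem:local},
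\[
M\lesssim M_0+M^{2-\ell}\sum_{i\le j}2^{i(2s\ell-p)}.
\]
Now $2s\ell-p=(\ell-1)(4s-p)+(2-\ell)(2s-p)$. By H\"older's inequality and $p>2s$, the last sum is $O(M_0^{\ell-1})$. Hence
\[
M\lesssim M_0+M_0^{\ell-1}M^{2-\ell}.
\]
Because $M$ is finite and $2-\ell<1$, it follows that $M\lesssim M_0$. Our choice of $j$ gives $\rho^2NM_0\lesssim1+N\Phi(\rho)$. This completes the proof of Theorem~\ref{thm:noise}.\qed

\subsubsection{Risk for Each Tuning}\label{pf:risk}

Let $h=\tilde f_D-g_0$. Compare $h$ in \eqref{eq:split} with $0$ and with the vector $g^*$ of Lemma~\ref{lem:approx}. Since $0\le B(a,t)\le2|t|^\ell$, we obtain $n^{-1}\E\|Oh-f^*\|^2\lesssim m^{-s\ell}+(\lambda\wedge1)$. Thus, in every dimension and on every mesh,
\begin{equation}\label{eq:up}
R_n(m,\lambda)\lesssim m^{-s\ell}+(\lambda\wedge1)+n^{-1}\E\|Og_0\|^2 .
\end{equation}
Taking $f^*=0$ shows that $R_n\ge n^{-1}\E\|Og_0\|^2$. On an economical mesh, $1/n\le m^{-s\ell}$ because $p>s\ell$. By Theorem~\ref{thm:noise}, it remains to prove that on every mesh
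\begin{equation}\label{eq:bias}
R_n(m,\lambda)\gtrsim m^{-s\ell}+(\lambda\wedge1).
\end{equation}

Fix a nonzero smooth $b\in\cF$ with compact support in $(0,1)^p$. For an integer $K\ge1$, divide $[0,1]^p$ into $K^p$ equal cubes $S$, and let $b_S$ be the copy of $b$ shrunk onto $S$ with its height unchanged. Choose a set $U$ of $\lfloor K^{p-s\ell}\rfloor$ cubes uniformly at random, and put $f^*=\sum_{S\in U}\pm b_S$ with independent fair signs. Then $f^*\in\cF$, and each cube is chosen with probability $a\asymp K^{-s\ell}$. Expectations below include this randomness. Let $A$ be a large constant.

\medskip\noindent\emph{Step 1: if $\nu\ge A$, then $R_n\gtrsim m^{-s\ell}$.}
Take $K=8m$, so that $K^p\ge4|V|$. The vectors $b_S\in\R^n$ are orthogonal. By Chebyshev's inequality, for large $A$ each satisfies $\|b_S\|^2\ge\frac12nK^{-p}\int b^2$ with probability at least $1/2$. Over the cubes with this property, $\sum\|\Pi_Ob_S\|^2/\|b_S\|^2\le|V|$. The fit lies in the range of $O$, so
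\[
nR_n\ge\E\|(I-\Pi_O)f^*\|^2=a\,\E\sum_S\|(I-\Pi_O)b_S\|^2\gtrsim anK^{-p}(K^p/2-|V|)\gtrsim an .
\]

\medskip\noindent\emph{Step 2: if $\lambda\ge Am^{-s\ell}$ and $\Lambda\ge A$, then $R_n\gtrsim\lambda\wedge1$.}
Take $K=\lceil(A/\lambda)^{1/(s\ell)}\rceil\le m$ and $L=m/K$. We have $nK^{-p}\ge2^{-p}$. This is immediate if $N\le n$. If $N>n$, it holds because $\Lambda\ge A$ forces $\lambda\ge An^{-s\ell/p}$. Until $A$ is fixed, constants do not depend on it.

We first show that $Oh$ is close to a polynomial on each chosen cube. Let $Q_S$ be a box of size $L$ containing all nodes used to interpolate in $S$. These boxes can be taken to have bounded overlap. Comparison with zero in \eqref{eq:split} and in the problem defining $g_0$ gives
\[
\Lambda\sum_eB\big((\cD g_0)_e,(\cD h)_e\big)\le\|f^*\|^2,\qquad\Lambda\|\cD g_0\|_\ell^\ell\le\|w\|^2 .
\]
Since $U$ is independent of $\cD g_0$, the last claim of Lemma~\ref{lem:split} yields
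\begin{equation}\label{eq:en}
\E\sum_{S\in U}\|\cD h\|_{\ell,Q_S}^\ell\lesssim an/\Lambda .
\end{equation}
Apply \eqref{eq:point} with $Q_*=Q_S$, together with (I1) and (I2). There is $\pi_S\in\cP$ such that
\[
\sum_{x_i\in S}|(Oh)_i-\pi_S(x_i)|\lesssim\sum_{e\subset Q_S}G_{S,e}|(\cD h)_e|,\qquad G_{S,e}=\sum_{x_i\in S}(1+|mx_i-v_e|)^{s-p}.
\]
For independent nonnegative $Y_i$, the inequality of \citet{Ros} states that $\E(\sum Y_i)^q\lesssim(\sum\E Y_i)^q+\sum\E Y_i^q$. As $p>s\ell$ is equivalent to $(p-s)q>p$, it gives $\E G_{S,e}^q\lesssim(\nu L^s)^q+\nu$. There are $O(aN)$ pairs $(S,e)$ with $S\in U$, and $U$ is independent of the design. By \eqref{eq:en} and H\"older's inequality,
\begin{equation}\label{eq:close}
\E\sum_{S\in U}\sum_{x_i\in S}|(Oh)_i-\pi_S(x_i)|
\lesssim an\left\{\Big(\frac{\nu L^{s\ell}}\Lambda\Big)^{1/\ell}+\Lambda^{-1/\ell}\right\}\lesssim anA^{-1/\ell}.
\end{equation}

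The signal, however, is far from polynomials. Let $d=\dim\cP+1$. At $d$ independent uniform points, the expected $\|\cdot\|_1$-distance from $b$ to $\cP$ is positive. Indeed, with positive probability the first $d-1$ points are unisolvent and lie outside the support of $b$, while $b$ is nonzero at the last. Split the $n_S$ observations in $S$ into groups of $d$. Since $n_S$ is binomial with mean $nK^{-p}\ge2^{-p}$,
\[
\E\min_{\pi\in\cP}\sum_{x_i\in S}|b_S(x_i)-\pi(x_i)|\gtrsim\E\lfloor n_S/d\rfloor\gtrsim nK^{-p}.
\]
Sum over $S\in U$ and compare with \eqref{eq:close}. For $A$ large enough,
\[
\E\sum_{S\in U}\sum_{x_i\in S}|(Oh)_i-f^*(x_i)|\gtrsim an .
\]
The expected number of terms is $an$, so the Cauchy--Schwarz inequality gives
\[
an\lesssim\E\|Oh-f^*\|^2\le2\E\|O\tilde f_D-f^*\|^2+2\E\|Og_0\|^2\le4nR_n .
\]
With $A$ now fixed, $a\asymp\lambda\wedge1$.

\medskip\noindent\emph{Step 3: the remaining cases.}
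Suppose $\lambda\ge Am^{-s\ell}$, so that $\lambda\wedge1\ge m^{-s\ell}$. If $\Lambda\ge A$, Step 2 applies. Otherwise $\rho\gtrsim1$ and $\lambda\lesssim N/n$, and Theorem~\ref{thm:noise} gives $R_n\gtrsim(N/n)\wedge1\gtrsim\lambda\wedge1$. Suppose instead that $\lambda<Am^{-s\ell}$. If $\nu\ge A$, Step 1 applies. Otherwise $\Lambda\le A^2$ and $N\ge n/A$, and Theorem~\ref{thm:noise} gives $R_n\gtrsim1$. This proves \eqref{eq:bias} and Theorem~\ref{thm:risk}.\qed

\subsubsection{Exact Rate}\label{pf:rate}

Treat $m$ as a real variable, and put $F(m,\lambda)=(m^p/n)\Phi(\rho)$ and $\kappa=\min\{p/(2s),2\}$. For $m^p\le n$,
\begin{equation}\label{eq:rho2}
\rho=\min\big\{1,\ (\ell\lambda m^{s\ell}/2)^{1-q}\,\nu^{1-q/2}\big\}.
\end{equation}
For fixed $n$ and $\lambda$, the second entry is proportional to $m^{-\beta}$, where
\[
\beta=2s-(q-2)(p-2s)/2<2s .
\]
The function $\Phi$ is increasing, and $\Phi(t\rho)\ge t^\kappa\Phi(\rho)$ for $t\le1$. Hence, for $m_1\le m\le n^{1/p}$ and $\lambda\le\lambda_1$,
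\begin{equation}\label{eq:mono}
F(m,\lambda)\ge(m/m_1)^{p-\kappa\beta_+}F(m_1,\lambda_1),\qquad p-\kappa\beta_+>0 .
\end{equation}

Let $m_*=\varepsilon_n^{-1/(s\ell)}$. Since $\gamma<s\ell/p$, the quantity $\nu_*=n/m_*^p$ grows like a positive power of $n$, up to logarithms. The mesh $\lceil m_*\rceil$ is therefore economical. By \eqref{eq:rho2}, $F(m_*,\varepsilon_n)$ is of order $\nu_*^{-1-\kappa(q-2)/2}$, multiplied by $\log n$ when $p=4s$. Definition \eqref{eq:gamma} can be rewritten as
\[
\frac1\gamma=\frac p{s\ell}+\frac1{1+\kappa(q-2)/2},
\]
and it follows that $F(m_*,\varepsilon_n)\asymp\varepsilon_n$. Changing $m$ or $\lambda$ by a constant factor changes $F$ by at most a constant factor. Thus \eqref{eq:risk} gives the upper bound in (a).

For the lower bound, if $m\le m_*$ or $\lambda\ge\varepsilon_n$, then one of the first two terms of \eqref{eq:risk} is at least $\varepsilon_n$. Otherwise \eqref{eq:mono} gives $F(m,\lambda)\gtrsim\varepsilon_n$.

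For (b), a risk of order $\varepsilon_n$ forces $m\ge c_1m_*$ and $\lambda\le C_1\varepsilon_n$ for some positive $c_1,C_1$. Then \eqref{eq:mono}, with $m_1=c_1m_*$ and $\lambda_1=C_1\varepsilon_n$, shows that $m/m_*$ is bounded.

For (c), let $F'(m,\lambda)$ be the last term of \eqref{eq:riskall}. It is nonincreasing in $\lambda$. It is nondecreasing in $m$ for $m^p\le n$, because $p-2\beta=(q-1)(p-2s\ell)\ge0$. It is also nondecreasing for $m^p\ge n$, because $\Lambda$ decreases with $m$. Put $\varepsilon=n^{-\gamma'}$ and $m_1=\varepsilon^{-1/(s\ell)}$. Then $F'(m_1,\varepsilon)\asymp(m_1^p/n)^{q-1}=\varepsilon$, and the argument for (a) applies to \eqref{eq:riskall}.\qed

\subsubsection{The Two Comparison Results}\label{pf:props}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Here $N\asymp n^{2p/(\ell(2s+p))}\le n^{1/\ell}$, so the mesh is economical. In this proof let $\rho=(\nu^{\ell/2}/\Lambda)^{q-1}\asymp\nu^{1-q/2}$, without truncation at one. Then \eqref{eq:pde} holds on $\cG$. Pair it with $\theta$, use \eqref{eq:dec}, and apply Young's inequality to obtain
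\[
\rho^2\|\theta\|^2\lesssim\|\Pi_j\xi\|^2+\rho\|Z_j\xi\|_q^q .
\]
Let $K=n^{1/(2s+p)}\le m$, so that $K^p/n=K^{-2s}=\lambda$, and choose $2^j\asymp m/K$. For $p<2s$, the bounds \eqref{eq:var} give
\[
\frac1n\E\|Og_0\|^2\lesssim\frac1n+\frac{K^p}n+\left(\frac{m^{2s}K^{p-2s}}n\right)^{q/2}\asymp\lambda+(\lambda^{2-2/\ell})^{q/2}\asymp\lambda .
\]
For $p=2s$, the last term gains a factor $(j+1)^{q/2}$. Now apply \eqref{eq:up}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:thr}]
Take the finest economical mesh, so that $\nu\asymp\log^2n$. Complete the vectors $\psi$ of Section~\ref{sec:basis} to an orthonormal basis by adding $\dim\cP$ polynomials. Let $\mathcal S$ denote soft thresholding at level $1$ in this basis. Put $\check g=\mathcal S\{(O^\top O)^{-1}O^\top y\}$ on $\cG$, and $\check g=0$ otherwise. Designs outside $\cG$ contribute at most $1/n$ to the risk.

On $\cG$, the unpenalized fit equals $g^*+u+\zeta$, where $g^*$ is from Lemma~\ref{lem:approx}, $\nu\|u\|^2\lesssim\|f^*-Og^*\|^2$, and $\zeta\sim N(0,(\nu\Sigma)^{-1})$ given the design. The map $\mathcal S$ is $1$-Lipschitz, so the risk is at most a constant times
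\[
m^{-s\ell}+N^{-1}\E\big[\|\mathcal S(g^*+\zeta)-g^*\|^2;\cG\big].
\]
A coefficient $t$ of $g^*$ is estimated with error at most $|t|\wedge2$ when its noise is at most one in absolute value. The noise has variance $O(1/\log^2n)$, so the other case contributes $O(\exp(-c\log^2n))$ per coefficient.

Level $j$ has $O(N2^{-jp})$ coefficients. By \eqref{eq:flux}, H\"older's inequality and Lemma~\ref{lem:approx}, the sum of their absolute values to the power $\ell$ is $O(Nm^{-s\ell}2^{j(s\ell+p\ell/2-p)})$. Since $t^2\wedge1\le|t|^\ell\wedge1$, this level contributes at most a constant times
\[
\min\big\{2^{-jp},\ m^{-s\ell}2^{j(s\ell+p\ell/2-p)}\big\}.
\]
If $s\ell+p\ell/2\le p$, this is at most $N^{-s\ell/p}$. Otherwise it is at most the value at which the two entries agree, namely $N^{-2s/(2s+p)}$. There are $O(\log n)$ levels, and the polynomial coefficients contribute $O(1/N)$. The risk is therefore $O(N^{-\gamma_*}\log n)$. Since $\gamma_*<1/2$, this is $O(n^{-\gamma_*}\log^2n)$.
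\end{proof}

\begin{thebibliography}{99}

\bibitem[Alpert(1993)]{Alpert}
Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM Journal on Mathematical Analysis}, 24.

\bibitem[Aolaritei et~al.(2025)]{AJPU}
Aolaritei, L., Jordan, M. I., Pathak, R., and Ulichney, A. (2025). Revisiting mean estimation over $\ell_p$ balls: Is the MLE optimal? arXiv:2506.10354.

\bibitem[Birg\'e and Massart(1993)]{BM}
Birg\'e, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. \emph{Probability Theory and Related Fields}, 97.

\bibitem[Bramble and Hilbert(1970)]{BH}
Bramble, J. H. and Hilbert, S. R. (1970). Estimation of linear functionals on Sobolev spaces with application to Fourier transforms and spline interpolation. \emph{SIAM Journal on Numerical Analysis}, 7.

\bibitem[Cacoullos(1982)]{Cac}
Cacoullos, T. (1982). On upper and lower bounds for the variance of a function of a random variable. \emph{Annals of Probability}, 10.

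\bibitem[Dario et~al.(2023)]{DHP}
Dario, P., Harel, M., and Peled, R. (2023). Random-field random surfaces. \emph{Probability Theory and Related Fields}, 186.

\bibitem[Donoho and Johnstone(1998)]{DJ}
Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. \emph{Annals of Statistics}, 26.

\bibitem[Gloria and Otto(2011)]{GO}
Gloria, A. and Otto, F. (2011). An optimal variance estimate in stochastic homogenization of discrete elliptic equations. \emph{Annals of Probability}, 39.

\bibitem[Green et~al.(2021)]{GBT}
Green, A., Balakrishnan, S., and Tibshirani, R. J. (2021). Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. In \emph{Artificial Intelligence and Statistics}.

\bibitem[H\"utter and Rigollet(2016)]{HR}
H\"utter, J.-C. and Rigollet, P. (2016). Optimal rates for total variation denoising. In \emph{Conference on Learning Theory}.

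\bibitem[Kur et~al.(2020)]{KRG}
Kur, G., Rakhlin, A., and Guntuboyina, A. (2020). On suboptimality of least squares with application to estimation of convex bodies. arXiv:2006.04046.

\bibitem[Ortiz and Simon(2021)]{OS}
Ortiz, B. and Simon, N. (2021). Mesh-based solutions for nonparametric penalized regression. arXiv:2112.03428.

\bibitem[Prasadan and Neykov(2024)]{PN}
Prasadan, A. and Neykov, M. (2024). Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911.

\bibitem[Rosenthal(1970)]{Ros}
Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. \emph{Israel Journal of Mathematics}, 8.

\bibitem[Sadhanala et~al.(2021)]{SWHT}
Sadhanala, V., Wang, Y.-X., Hu, A. J., and Tibshirani, R. J. (2021). Multivariate trend filtering for lattice data. arXiv:2112.14758.

\bibitem[Sadhanala et~al.(2016)]{SWT}
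Sadhanala, V., Wang, Y.-X., and Tibshirani, R. J. (2016). Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers. arXiv:1605.08400.

\bibitem[Stone(1982)]{Stone}
Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10.

\bibitem[Wegner(1981)]{Wegner}
Wegner, F. (1981). Bounds on the density of states in disordered systems. \emph{Zeitschrift f\"ur Physik B}, 44.

\bibitem[Weihs et~al.(2023)]{WFT}
Weihs, A., Fadili, J., and Thorpe, M. (2023). Discrete-to-continuum rates of convergence for $p$-Laplacian regularization. arXiv:2310.12691.

\end{thebibliography}
\end{document}
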